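# Polylogarithmic Hardness for Multiprocessor Scheduling Under Uncertainty on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a lower bound for *multiprocessor scheduling under uncertainty* (SUU). In this problem $n$ unit jobs with precedence constraints run on $m$ machines, each attempt by machine $i$ at job $j$ fails with probability $q_{ij}$, and the objective is the expected makespan. Crutchfield, Dzunic, Fineman, Karger and Scott gave an $O(\log\log\min\{m,n\})$-approximation for independent jobs, but only a polylogarithmic approximation for forests.

We show that forests require a polylogarithmic ratio. Unless NP has quasi-polynomial-time algorithms, the optimal expected makespan cannot be approximated in polynomial time within a factor $(\log n)^{1/6-o(1)}$, and every constant factor is NP-hard. The same bounds hold for computing schedules, under the randomized versions of these assumptions. The hard instances consist of one out-tree or one in-tree, and each job has just one usable machine, on which it fails with any fixed rational probability $q\in[0,1)$. Taking $q=0$ extends to trees the hardness that Guruswami, Ren and Tang proved for unit jobs with arbitrary precedence constraints.

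## 1 Introduction

Malewicz [10] introduced SUU to model a large computation that is cut into small jobs and handed to unreliable machines. A scheduler may retry a failed job, move it, or give it to several machines at once. The quality of the known schedules depends on the shape of the precedence graph. Crutchfield et al. [3] obtain the ratio $O(\log\log\min\{m,n\})$ for independent jobs. They pay an additional factor $\log(n+m)$ for chains, and another factor $\log n$ for forests.

Trees are the precedence graphs of divide-and-conquer and aggregation, so one would like to know whether these logarithms can be removed. We show that they cannot all be removed. Under a standard complexity assumption, no efficient schedule for trees has a ratio polynomial in $\log\log n$.

### Related work

Malewicz [10] proved that SUU is NP-hard to approximate below $5/4$. Lin and Rajaraman [9] gave the first approximations for independent jobs, chains and forests, and Crutchfield et al. [3] improved all three. Both papers handle forests through the decomposition that Kumar, Marathe, Parthasarathy and Srinivasan [8] developed for deterministic unrelated machines.

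SUU on chains contains the unit-time job shop, which is hard to approximate below $5/4$ [15]. Mastrolilli and Svensson [11] proved superconstant hardness for job shops with long operations that cannot be interrupted. That result does not transfer to SUU, where a machine may switch jobs after every step. We know of no published superconstant hardness for the makespan of forests of unit or preemptive jobs.

Two earlier results are closest to ours. Guruswami, Ren and Tang [6] study unit jobs with prescribed machines and an arbitrary precedence dag, a problem posed by Davies et al. [4]. They prove that every constant factor is NP-hard. They also rule out a factor $(\log n)^\gamma$, for some $\gamma>0$, unless NP has quasi-polynomial-time algorithms. As in their reduction, our short schedules come from a coloring that is balanced on every machine, with the color classes run in a pipeline. Their soundness proof forks a job into many tests and then joins the tests again, so that a delay in any test is passed on. A tree allows no such join.

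Haeupler, Hershkowitz and Wajc [7] construct simultaneous multicasts with congestion $C$ and depth $D$ that need $CD/2$ rounds. We borrow their idea of using the branches of a tree to guess which jobs a schedule has delayed. Their theorem compares the optimum with $C+D$ and does not concern computational hardness. It also requires $C2^{D+1}\le\log n$, so its gap is $O(\log\log n)$.

### Our results

Call an instance *$q$-dedicated* if each job fails with probability $q$ on one machine and with probability $1$ on all others. Write $\mathrm{QP}$ for deterministic quasi-polynomial time and $\mathrm{RQP}$ for its randomized version with one-sided error.

**Theorem 1.** *Fix a rational $q\in[0,1)$. There is a constant $c_q>0$ such that the following hold for $q$-dedicated instances whose precedence graph is an out-tree, and likewise for in-trees.*

1. *It is NP-hard to approximate $\mathrm E[T_{\rm OPT}]$ within any constant factor.*
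2. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm approximates $\mathrm E[T_{\rm OPT}]$ within*
$$c_q\,\frac{(\log n)^{1/6}}{(\log\log n)^{1/3}}.$$
3. *A polynomial-time computable schedule with constant ratio would imply $\mathrm{NP}=\mathrm{RP}$. One with the ratio in part 2 would imply $\mathrm{NP}\subseteq\mathrm{RQP}$.*

Our instances have $m\le n$. Together with [3], the theorem shows that the best ratio for forests is $(\log(n+m))^{\Theta(1)}$, unless $\mathrm{NP}\subseteq\mathrm{RQP}$. It does not determine the exponent.

In terms of height, the bound is tight up to a constant factor. Running a $0$-dedicated forest with $H$ levels one level at a time is an $H$-approximation. We show that a ratio $\Omega(H)$ is NP-hard for every large constant $H$.

| Instances | Upper bound | Earlier hardness | This work |
|---|---|---|---|
| Directed forests | $O(\log(n+m)\log n\log\log\min\{m,n\})$ [3] | $5/4$ [15] | $(\log n)^{1/6-o(1)}$ |
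| $0$-dedicated forests with $H$ levels | $H$ | $5/4$ [15] | $\Omega(H)$ |

*Table 1: Approximating the optimal makespan. The new bounds assume $\mathrm{NP}\not\subseteq\mathrm{QP}$ and $\mathrm P\ne\mathrm{NP}$, respectively.*

Parts 1 and 2 of Theorem 1 also hold for trees of preemptive, exponentially distributed jobs on unrelated machines, and for simultaneous multicasts.

### Paper organization

Section 2 defines the problem and the Label Cover instances from which we reduce. Section 3 gives the reduction for jobs that never fail, and Section 4 adds failures and proves Theorem 1. Appendices A and B treat stochastic scheduling and multicasts. Appendix C proves two auxiliary lemmas.

## 2 Preliminaries

This section fixes notation and isolates the one property of schedules that the lower bound uses. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

### The SUU problem

An instance has $n$ jobs, $m$ machines, failure probabilities $q_{ij}\in[0,1]$, and a precedence dag. A job is *eligible* once all its predecessors are complete. In each step every machine may attempt one eligible job. Attempts fail independently, and a job completes as soon as an attempt at it succeeds.

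A *schedule* $\Sigma$ chooses the attempts in each step from the history so far. Its makespan $T_\Sigma$ is a random variable, and $\mathrm E[T_{\rm OPT}]$ is the smallest possible expected makespan. The schedule has ratio $\alpha$ if $\mathrm E[T_\Sigma]\le\alpha\,\mathrm E[T_{\rm OPT}]$. It is *polynomial-time computable* if its choices can be computed in polynomial time from the instance and the history.

In an *out-forest*, each non-root job $v$ has exactly one immediate predecessor $\mathrm{par}(v)$. The *level* of a job is its distance from its root. An *in-tree* is an out-tree with all arcs reversed.

### Timetables

A *unit forest* is a $0$-dedicated instance whose precedence graph is an out-forest. A *timetable* for it is a function $C$ from jobs to nonnegative reals such that
$$\max_{v\in U}C(v)\;\ge\;|U|+\min_{v\in U}C(\mathrm{par}(v))\tag{1}$$
for every nonempty set $U$ of non-root jobs on a common machine. The *length* of a timetable is its largest value.

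Consider any execution, preemptive or not, in which every job occupies its machine for at least one time unit. Its completion times form a timetable, because no job of $U$ starts before the minimum in (1). Taking $U=\{v\}$ shows that every timetable has $C(v)>C(\mathrm{par}(v))$.

### Label Cover

A Label Cover instance consists of a biregular bipartite graph with sides $X$ and $Y$, label sets $A$ and $A'$, and a map $\pi_{xy}:A\to A'$ for each edge $xy$. A labeling $\lambda$ sends $X$ to $A$ and $Y$ to $A'$. It *satisfies* $xy$ if $\pi_{xy}(\lambda(x))=\lambda(y)$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

We use the standard consequence of the PCP theorem [1, 2] and parallel repetition [13], in the regular form due to Feige [5].

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Given $\delta\in(0,1/2]$ and a 3SAT formula of size $\nu$, one can construct in deterministic time $\nu^{c_0\log(1/\delta)}$ a Label Cover instance with $|A|,|A'|\le\delta^{-c_0}$. Its value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

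When the value is small, even short lists of labels rarely agree. This is a standard step in reductions of the type in [5]. The proof is in Appendix C.

**Lemma 3.** *Suppose the value is at most $\delta$. Let $\Lambda$ and $\Lambda'$ assign to each vertex of $X$ a nonempty set of at most $R$ labels. Choose $y\in Y$ uniformly, and then choose independent uniform neighbors $x,x'$ of $y$. Then*
$$\Pr\{\pi_{xy}(\Lambda(x))\cap\pi_{x'y}(\Lambda'(x'))\ne\emptyset\}\le R^2\delta.$$

## 3 Reliable Jobs with Tree-Like Precedence Constraints

This section proves the following gap theorem. We describe the idea first and then give the construction and its analysis.

**Theorem 4.** *Let $g$ be a multiple of $8$ that exceeds a suitable absolute constant. From a 3SAT formula $\varphi$ of size $\nu$ one can deterministically construct an integer $W$ and a unit forest $F$ with $g+1$ levels. The running time and the size of $F$ are at most*
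$$2^{O(g^3\log g\,\log\nu\;+\;g^6\log^2 g)}.$$
*Each machine has at most $W$ jobs, all from different trees. Moreover:*

- *If $\varphi$ is satisfiable, then $F$ can be scheduled in $26W$ steps.*
- *Otherwise, every timetable for $F$ has length greater than $gW/8$.*

For constant $g$, this gives the second row of Table 1.

A satisfying labeling will give each tree one of $g$ colors, in such a way that every machine has $O(W/g)$ jobs of each color. The colors can then follow one another down the levels, for a total of $O(W)$ steps.

For the other case, we arrange the jobs in groups of $W$. Each group branches over all guesses of its own completion times, and $g$ groups then hold a *meeting* in which jobs with similar guessed times share a machine. Correct guesses delay the average participant by $\Omega(W)$. Machines are shared only if a test certifies that doing so cannot unbalance the coloring of any satisfying labeling. When $\varphi$ is unsatisfiable, a suitable random meeting passes this test with constant probability.

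The difficulty is the size of the forest. A job must be named by the meetings that led to it. If each partner brought its own earlier partners, names would grow by a factor $g$ per level, and the gap would be at most doubly logarithmic.

We avoid this by letting groups meet only if they had *the same $g-1$ partners at every earlier level*. A name then mentions only $O(g^2)$ groups. The partners are drawn from the same distribution as the groups they are meant to delay, so by symmetry some choice of partners delays the whole population on average. Since a schedule may depend on the earlier partners, each level uses a fresh Label Cover question. The color of a tree depends on the answers to all $g$ of its questions.

### Parameters and colors

Apply Theorem 2 with $\delta=g^{-26}$. A *key* is a vector $z=(z_1,\dots,z_g)$ in $Z=A^g$. Set
$$L=\lceil\log(g|Z|)\rceil+3,\qquad W=g^2L,\qquad T=gW/8.$$
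We have $L=O(g\log g)$, so $12\le W\le g^4$ for large $g$.

Each key will color the set $[W]$ through a function $h:Z\times[W]\to[g]$. Call a key $z$ *heavy* for $S\subseteq[W]$ if some color $c$ satisfies
$$|\{s\in S:h(z,s)=c\}|>6|S|/g+L.$$
The next lemma says that $h$ can be chosen so that no set has many heavy keys. It is the usual list-decoding property of a random function (see [14]), and we prove it in Appendix C.

**Lemma 5.** *In deterministic time $2^{O(WL)}$ one can find $h$ such that:*

*(a) for every key $z$ and color $c$, at most $6W/g$ elements $s\in[W]$ have $h(z,s)=c$;*

*(b) for every $S\subseteq[W]$, fewer than $W$ keys are heavy for $S$.*

Fix such an $h$, and fix an arbitrary key $z^0$.

A *table* is a function $f:[W]\to\{0,\dots,T\}$, to be read as a guess of $W$ completion times. It orders the elements $s\in[W]$ lexicographically by $(f(s),s)$. An *$f$-interval* is a set of consecutive elements in this order. Let $K(f)$ consist of $z^0$ and all keys that are heavy for some $f$-interval. There are at most $W^2$ nonempty intervals, and no key is heavy for the empty set. Hence
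$$1\le|K(f)|\le W^3.\tag{2}$$

### Jobs and precedence constraints

An *address* is a vector $\mathbf x=(x_1,\dots,x_g)\in X^g$. For $0\le\ell\le g$ we define three kinds of objects.

- A *record* of level $\ell$ is a tuple $r=(\mathbf x,f_1,\dots,f_\ell)$ of an address and $\ell$ tables. For $\ell\ge1$, deleting the last table gives the record $r^-$.
- The only *context* of level $0$ is $\varnothing$. A context of level $\ell\ge1$ is a tuple
$$\sigma=\bigl(\sigma^-,\,p,\,(r_a)_{a\in[g]\setminus\{p\}}\bigr),$$
where $\sigma^-$ is a context of level $\ell-1$, $p\in[g]$, and each $r_a$ is a record of level $\ell$. It describes $g-1$ partners and one vacant position $p$.
- A *job* of level $\ell$ is a triple $(\sigma,r,s)$, where $\sigma$ and $r$ have level $\ell$ and $s\in[W]$.

The forest $F$ contains all these jobs. For $\ell\ge1$, the parent of $(\sigma,r,s)$ is $(\sigma^-,r^-,s)$. Thus $F$ has one tree for each pair $(\mathbf x,s)$.

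### Machines

A *meeting* of level $\ell\ge1$ is a tuple $(\sigma;r_1,\dots,r_g)$ of a context of level $\ell-1$ and $g$ records of level $\ell$. Put
$$\sigma_p=\bigl(\sigma,\,p,\,(r_a)_{a\ne p}\bigr).$$
For $(p,s)\in[g]\times[W]$, *member* $(p,s)$ of the meeting is the job $(\sigma_p,r_p,s)$. Every non-root job is a member of exactly one meeting, obtained by putting its record in the vacant position of its context.

Let $\mathbf x^p$ be the address of $r_p$, and let $f^p$ be its last table. The meeting is *safe* if its $g$ addresses are distinct and the vertices $x^1_\ell,\dots,x^g_\ell$ have a common neighbor $y$ for which the sets
$$\Pi_p=\{\pi_{x^p_\ell\,y}(z_\ell):z\in K(f^p)\},\qquad p\in[g],\tag{3}$$
are pairwise disjoint.

In each safe meeting, sort the $gW$ members $(p,s)$ lexicographically by $(f^p(s),s,p)$. Cut the sorted list into $g$ consecutive *blocks* of $W$ members, and create one machine for each block. Each root, and each member of an unsafe meeting, gets a machine of its own. The jobs in a block belong to different trees because the addresses are distinct.

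To bound the size of $F$, note that each level has at most $Q=|X|^g(T+1)^{gW}$ records, where
$$\log Q=O(g\log g\,\log\nu+g^4\log^2g).$$
Each level has at most $(gQ^{g-1})^g$ contexts, so $F$ has $2^{O(g^2\log Q)}$ jobs. Finding $h$ takes time $2^{O(g^4\log^2g)}$. Safety is checked by enumerating keys, intervals and vertices $y$. The size and the running time are therefore as stated in Theorem 4.

### A short schedule for satisfiable formulas

**Lemma 6.** *If $\varphi$ is satisfiable, then $F$ can be scheduled in $26W$ steps.*

*Proof.* Let $\lambda$ satisfy every edge. Give the address $\mathbf x$ the key $z(\mathbf x)=(\lambda(x_1),\dots,\lambda(x_g))$, and give every job in the tree $(\mathbf x,s)$ the color $h(z(\mathbf x),s)$.

We claim that each machine has at most $w=13W/g$ jobs of each color. It suffices to consider a block $B$ of a safe meeting, say of level $\ell$. Let $y$ be a vertex that witnesses safety.

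For every $p$, the $\ell$th coordinate of $z(\mathbf x^p)$ projects to $\lambda(y)$. So $z(\mathbf x^p)\in K(f^p)$ implies $\lambda(y)\in\Pi_p$. Since the sets $\Pi_p$ are disjoint, this happens for at most one position $p$. By Lemma 5(a), that position contributes at most $6W/g$ jobs of each color.

For any other position $p$, the set $B^p=\{s:(p,s)\in B\}$ is an $f^p$-interval, so $z(\mathbf x^p)$ is not heavy for it. That position contributes at most $6|B^p|/g+L$ jobs of each color. The total for one color is at most
$$6W/g+6W/g+gL=w,$$
which proves the claim.

Divide time into $2g$ frames of $w$ steps. Run the jobs of level $\ell$ and color $c$ in frame $\ell+c$. All jobs on a machine have the same level, so the machine receives at most $w$ jobs per frame. Every non-root job runs one frame after its parent. The schedule is therefore feasible, and it takes at most $2gw=26W$ steps. ∎

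### Delays within one meeting

For the rest of this section, suppose that $\varphi$ is unsatisfiable and that $C$ is a timetable of length at most $T$. We derive a contradiction by following the branches whose guesses are correct.

For each context $\sigma$ and address $\mathbf x$, we define a *truthful record* $r(\sigma,\mathbf x)$ of the same level as $\sigma$, together with times and a table:
$$\tau_\sigma(\mathbf x,s)=C\bigl(\sigma,r(\sigma,\mathbf x),s\bigr),\qquad f_{\sigma,\mathbf x}(s)=\lfloor\tau_\sigma(\mathbf x,s)\rfloor.$$
The records are given recursively by
$$r(\varnothing,\mathbf x)=(\mathbf x),\qquad r(\sigma,\mathbf x)=\bigl(r(\sigma^-,\mathbf x),\,f_{\sigma^-,\mathbf x}\bigr).$$
Each $f_{\sigma,\mathbf x}$ is a table because $C$ has length at most $T$. Note that $r(\sigma,\mathbf x)$ depends on $\sigma$ only through $\sigma^-$.

A context $\sigma$ of level $\ell-1$ and addresses $\mathbf x^1,\dots,\mathbf x^g$ determine a *truthful meeting* of level $\ell$, with records
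$$r_p=\bigl(r(\sigma,\mathbf x^p),\,f_{\sigma,\mathbf x^p}\bigr).$$
Since $(\sigma_p)^-=\sigma$, we have $r_p=r(\sigma_p,\mathbf x^p)$. Thus member $(p,s)$ has time $\tau_{\sigma_p}(\mathbf x^p,s)$, and its parent has time $\tau_\sigma(\mathbf x^p,s)$. Define the *delay* of the meeting as
$$\Delta=\frac1{gW}\sum_{p\in[g]}\sum_{s\in[W]}\bigl(\tau_{\sigma_p}(\mathbf x^p,s)-\tau_\sigma(\mathbf x^p,s)\bigr).\tag{4}$$

**Lemma 7.** *Every truthful meeting has $\Delta\ge0$. Every safe truthful meeting has $\Delta\ge W/3$.*

*Proof.* The first statement holds because each job has a later time than its parent.

Now suppose the meeting is safe. Let $\alpha_b$ and $\beta_b$ be the smallest and largest table values in its $b$th block. The blocks are consecutive in sorted order, so
$$\sum_{b=1}^g(\beta_b-\alpha_b)\le T.$$
Since the tables are truthful, the parents of the jobs in block $b$ have times in $[\alpha_b,\beta_b+1)$.

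Apply (1) to the $i$ earliest jobs of the block. It shows that the $i$th earliest has time at least $\alpha_b+i$, so the average time in the block is at least $\alpha_b+(W+1)/2$. Subtracting the parents' times and averaging over the blocks gives
$$\Delta\ge\frac{W+1}2-1-\frac Tg=\frac{3W}8-\frac12\ge\frac W3.\qquad∎$$

### Accumulating delays across levels

For $\mathbf y=(y_1,\dots,y_\ell)\in Y^\ell$, let $\mu_{\mathbf y}$ be the following distribution on addresses. The coordinates are independent. For $i\le\ell$, the coordinate $x_i$ is a uniform neighbor of $y_i$, and for $i>\ell$ it is uniform in $X$. For a context $\sigma$ of level $\ell$, define the potential
$$\Phi(\sigma,\mathbf y)=\mathrm E\bigl[\tau_\sigma(\mathbf x,s)\bigr],$$
where $\mathbf x\sim\mu_{\mathbf y}$ and $s$ is uniform in $[W]$. Every potential lies in $[0,T]$.

The next lemma shows that a single choice of partners delays the whole distribution.

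**Lemma 8.** *Let $1\le\ell\le g$, let $\sigma$ be a context of level $\ell-1$, and let $\mathbf y\in Y^{\ell-1}$. There are a context $\sigma'$ of level $\ell$ and a vertex $y\in Y$ such that*
$$\Phi(\sigma',(\mathbf y,y))\ge\Phi(\sigma,\mathbf y)+W/6.$$

*Proof.* Choose $y\in Y$ uniformly. Given $y$, draw $\mathbf x^1,\dots,\mathbf x^g$ independently from $\mu_{(\mathbf y,y)}$, and form their truthful meeting in context $\sigma$. We first show that this meeting is safe with probability at least $1/2$. We then express its expected delay as a change in potential.

The vertex $y$ is a common neighbor of $x^1_\ell,\dots,x^g_\ell$. Use it to define the sets $\Pi_p$ in (3). Fix positions $p\ne p'$, and condition on all coordinates of $\mathbf x^p$ and $\mathbf x^{p'}$ except the $\ell$th. These coordinates are independent of $(y,x^p_\ell,x^{p'}_\ell)$, so this triple is still distributed as in Lemma 3.

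For $x\in X$, let $\mathbf x^p[x]$ be the address $\mathbf x^p$ with its $\ell$th coordinate set to $x$, and put
$$\Lambda(x)=\{z_\ell:z\in K(f_{\sigma,\mathbf x^p[x]})\}.$$
Define $\Lambda'$ in the same way from $\mathbf x^{p'}$. The context $\sigma$ was fixed before $y$ was drawn, so the functions $\Lambda$ and $\Lambda'$ do not depend on $y$. By (2) and Lemma 3,
$$\Pr\{\Pi_p\cap\Pi_{p'}\ne\emptyset\}\le W^6\delta\le g^{-2}.$$
By a union bound, the sets $\Pi_p$ are pairwise disjoint with probability at least $1/2$. In that event the addresses are also distinct, because equal addresses would give equal nonempty sets. The meeting is then safe, and Lemma 7 yields
$$\mathrm E[\Delta]\ge W/6.$$

We now take expectations of the two terms in (4). By biregularity, a uniform neighbor of a uniform $y$ is uniform in $X$. Each $\mathbf x^p$ therefore has marginal distribution $\mu_{\mathbf y}$, and
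$$\mathrm E\Bigl[\frac1W\sum_s\tau_\sigma(\mathbf x^p,s)\Bigr]=\Phi(\sigma,\mathbf y).$$
For the other term, condition on $y$ and on the addresses $\mathbf x^a$ with $a\ne p$. This fixes $\sigma_p$, while $\mathbf x^p$ still has distribution $\mu_{(\mathbf y,y)}$. Hence
$$\mathrm E\Bigl[\frac1W\sum_s\tau_{\sigma_p}(\mathbf x^p,s)\Bigr]=\mathrm E\bigl[\Phi(\sigma_p,(\mathbf y,y))\bigr].$$
Combining the last three displays gives
$$\frac1g\sum_{p=1}^g\mathrm E\bigl[\Phi(\sigma_p,(\mathbf y,y))\bigr]\ge\Phi(\sigma,\mathbf y)+W/6.$$
Some position $p$ and some outcome attain at least the average. Take $\sigma'=\sigma_p$ and $y$ from that outcome. ∎

*Proof of Theorem 4.* The size bound was shown above, and Lemma 6 covers satisfiable formulas. For an unsatisfiable formula, start from the context $\varnothing$ and apply Lemma 8 for $\ell=1,\dots,g$. This gives a potential of at least $gW/6>T$, which is impossible. So no timetable has length at most $T=gW/8$. ∎

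## 4 Unreliable Jobs

This section transfers Theorem 4 to every fixed failure probability. Letting each job fail would not be enough. The logarithm of the number of jobs is much larger than $gW$, so the unluckiest job alone would hide the gap. We instead replace each job by a chain whose running time is concentrated.

First add to $F$ a new root, on its own machine, that precedes all the old roots. Call the resulting tree $F'$, and let $N$ be its number of jobs. If $\varphi$ is satisfiable, then $F'$ can be scheduled in $27W$ steps. Every timetable for $F'$ restricts to one for $F$.

Let $k=\lceil\log N\rceil$. Replace each job $v$ of $F'$ by a chain of $k$ jobs. Each of them fails with probability $q$ on the machine of $v$ and with probability $1$ elsewhere. The first job in the chain of $v$ follows the last job in the chain of $\mathrm{par}(v)$. The result is a $q$-dedicated out-tree with $n=Nk$ jobs, and reversing its arcs gives an in-tree.

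**Lemma 9.** *The following hold for both trees. If $\varphi$ is satisfiable, then $\mathrm E[T_{\rm OPT}]\le81Wk/(1-q)$. Otherwise, every execution of every schedule takes more than $kT$ steps.*

*Proof.* Suppose $\varphi$ is unsatisfiable. In any complete execution, each chain occupies its machine for at least $k$ steps. For the out-tree, the completion times of the chains, divided by $k$, form a timetable for $F'$. Theorem 4 then gives the bound. For the in-tree, apply the same argument to the execution reversed in time.

Now suppose $\varphi$ is satisfiable. Take a schedule of $F'$ with $27W$ steps, reversed in the case of the in-tree. Replace each step by a stage that runs the corresponding chains until all of them finish. The chains in a stage use different machines.

Let $P_v$ be the number of attempts that the chain of $v$ needs, and put $\rho=2/(1+q)$. The number $G$ of attempts for a single job is geometric, with
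$$\mathrm E[\rho^G]=\frac{(1-q)\rho}{1-q\rho}=2.$$
Thus $\mathrm E[\rho^{P_v}]=2^k$, and Jensen's inequality gives
$$\rho^{\mathrm E[\max_vP_v]}\le\sum_v\mathrm E[\rho^{P_v}]=N2^k\le4^k.$$
Since $\ln\rho\ge(1-q)/2$, we get $\mathrm E[\max_vP_v]\le3k/(1-q)$. This bounds the expected length of each of the $27W$ stages. ∎

*Proof of Theorem 1.* The two bounds in Lemma 9 differ by the factor
$$\Gamma=\frac{kT}{81Wk/(1-q)}=\frac{(1-q)\,g}{648}.$$
For constant $g$ the reduction takes polynomial time, and $\Gamma$ can be made arbitrarily large. This proves part 1.

For part 2, take $g=\Theta(\log\nu)$. The reduction then takes quasi-polynomial time, and $\log n=O(g^6\log^2g)$. Consequently
$$g=\Omega\!\left(\frac{(\log n)^{1/6}}{(\log\log n)^{1/3}}\right).$$
Choose $c_q$ so that the ratio in part 2 is at most $\Gamma/2$. An approximation with that ratio distinguishes the two cases of Lemma 9.

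For part 3, use the same two choices of $g$, and suppose that a polynomial-time computable schedule has ratio at most $\Gamma/2$. Simulate it for $kT$ steps and accept if all jobs have finished. An unsatisfiable formula is never accepted. For a satisfiable formula the expected makespan is at most $kT/2$, so by Markov's inequality we accept with probability at least $1/2$. ∎

## 5 Conclusion

We have shown that, unless $\mathrm{NP}\subseteq\mathrm{RQP}$, the forest algorithm of Crutchfield et al. can be improved at most to another power of $\log n$. Their doubly logarithmic ratio for independent jobs does not extend to trees, even when every job has only one usable machine.

The correct exponent remains open between $1/6$ and $2$. The sixth power in our reduction has a simple source: the name of a job mentions about $g^2$ partners, each with up to $g$ tables of about $g^3$ entries. Shortening any of these would strengthen the bound. Our construction relies on branching throughout, so it gives no lower bound for chains or independent jobs.

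## A Stochastic Scheduling

Crutchfield et al. also consider a continuous-time model. Job lengths are independent and exponentially distributed, machine $i$ processes job $j$ at speed $v_{ij}$, preemption is allowed, and a job uses one machine at a time.

**Theorem 10.** *Parts 1 and 2 of Theorem 1 hold in this model, with an absolute constant in place of $c_q$. They hold for out-trees and for in-trees, even if every length has mean $1$ and every job has speed $1$ on one machine and speed $0$ on the others.*

*Proof.* Use the trees of Section 4. The total length $P_v$ of a chain is now a sum of $k$ exponentials of mean $1$. Since $\mathrm E[e^{P_v/2}]=2^k$, we have
$$\mathrm E[\max_vP_v]\le2\ln(N2^k)\le3k.$$
For a satisfiable formula, the schedule from Lemma 9 therefore has expected makespan at most $81Wk$.

The density of $P_v$ at $t$ is at most $t^{k-1}/(k-1)!$, so
$$\Pr\{P_v\le k/12\}\le\frac{(k/12)^k}{k!}\le(e/12)^k\le4^{-k}.$$
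With probability at least $1-N4^{-k}\ge1/2$, all chains have length at least $k/12$. In that event their completion times, divided by $k/12$, form a timetable. For the in-tree we first reverse time. An unsatisfiable formula thus gives $\mathrm E[T_{\rm OPT}]\ge kT/24$. The gap is $\Omega(g)$, and we choose $g$ as in the proof of Theorem 1. ∎

## B Simultaneous Multicasts

In the problem of Haeupler et al. [7], we are given rooted subtrees of an undirected network with $n$ nodes. Each root has a packet that must reach all leaves of its tree along the edges of that tree. Nodes may copy packets, and each edge carries at most one packet per round.

**Theorem 11.** *Parts 1 and 2 of Theorem 1 hold for the minimum number of rounds, with an absolute constant in place of $c_q$.*

*Proof.* Take the forest $F$ of Theorem 4, and write $i(v)$ for the machine of job $v$. For each machine $i$, create two nodes joined by an edge $a_ib_i$. For each non-root job $v$, connect $b_{i(\mathrm{par}(v))}$ to $a_{i(v)}$ by a path of two edges through a new node. The network has at most three nodes per job.

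Each tree of $F$ defines a multicast that consists of the machine edges and connecting paths of its jobs. It is rooted at $a_{i(u)}$, where $u$ is the root job. This subgraph is a tree because no machine has two jobs from the same tree of $F$.

Given a schedule for $F$ that runs $v$ in step $t$, send the packet across the connecting path of $v$, if any, in rounds $3t-2$ and $3t-1$. Send it across the machine edge in round $3t$. A satisfiable formula therefore needs at most $78W$ rounds.

Conversely, in any multicast schedule, the rounds in which packets first cross the machine edges form a timetable for $F$. An unsatisfiable formula therefore needs more than $gW/8$ rounds. The gap is $\Omega(g)$, and we choose $g$ as before. ∎

## C Proofs

*Proof of Lemma 3.* Let $\eta$ be the probability in the statement. We construct a random labeling, making all choices independently. Each $x\in X$ receives a uniform label from $\Lambda(x)$. Each $y\in Y$ picks a uniform neighbor $x'$ and a uniform $a\in\Lambda'(x')$, and receives the label $\pi_{x'y}(a)$.

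By biregularity, a uniform edge consists of a uniform $y$ and a uniform neighbor $x$. With probability $\eta$, the projected list of $x$ meets that of the neighbor $x'$ picked by $y$. Given this event, the edge is satisfied with probability at least $1/R^2$. The expected fraction of satisfied edges is thus at least $\eta/R^2$, and it cannot exceed $\delta$. ∎

*Proof of Lemma 5.* We use the following Chernoff bound [12, Theorem 4.4]: if $V$ is binomial and $t\ge6\,\mathrm E[V]$, then $\Pr\{V\ge t\}\le2^{-t}$. Choose the values $h(z,s)$ independently and uniformly from $[g]$. Recall that $g|Z|\le2^{L-3}$.

For each key $z$ and color $c$, call it a bad event if at least $6W/g$ elements $s$ have $h(z,s)=c$. Each such event has probability at most $2^{-6W/g}\le2^{-L}$. These probabilities sum to at most $1/8$.

Next, for each set $S\subseteq[W]$, distinct keys $z^1,\dots,z^W$, and colors $c_1,\dots,c_W$, call it a bad event if
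$$\sum_{i=1}^W|\{s\in S:h(z^i,s)=c_i\}|\;\ge\;W\,(6|S|/g+L).$$
Because the keys are distinct, the left side is binomial with mean $W|S|/g$. The event therefore has probability at most $2^{-WL}$. There are at most $2^W(g|Z|)^W\le2^{W(L-2)}$ such events, so their probabilities sum to at most $4^{-W}$.

The expected number of bad events is less than $1$, and any $h$ that avoids them all satisfies (a) and (b). To find such an $h$, fix its values one at a time without increasing the conditional expectation of the number of bad events. Each conditional probability is a binomial tail and can be computed exactly. There are $2^{O(WL)}$ events and $W|Z|\le W2^L$ values to fix, so the total time is $2^{O(WL)}$. ∎
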